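\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\alg}{$\epsilon$-\texttt{MATS}}
\newcommand{\Aloc}{A_{\mathrm{loc}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bo}{\bm{o}}

\title{When Does Multi-Agent Thompson Sampling Scale?\\
\large Optimal Regret on Binary Chains, and Nearly Linear Regret\\
on Every Connected Sparse Graph with Four Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent Thompson sampling (MATS) and its $\epsilon$-exploring variant on coordination graphs with $\rho$ edges and bounded degree. With logarithmic variance inflation, the existing frequentist regret bound is exponential in $\rho$, and it has been unclear whether sparsity removes this dependence. We prove two results. First, if the agents form a chain and have two arms each, polylogarithmic inflation gives regret $\tilde O(\rho\sqrt T)$ on every instance. This is minimax optimal up to logarithmic factors. Second, with four or more arms per agent, the algorithm fails on \emph{every} large connected graph of bounded degree, including the chain. For any inflation between $\log T$ and a small power of $\rho$, some instance has regret at least $T/\rho^2$, for horizons as long as $\exp(\rho^{\Omega(1)})$. With two arms, the same failure occurs on grids, expanders and trees of degree three. Both results come from an analysis of the bias that adaptive sampling leaves in the empirical means.
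\end{abstract}

\section{Introduction}
In a multi-agent multi-armed bandit (MAMAB), each of $m$ agents picks an arm in every round, and the team earns a sum of $\rho$ local rewards. Each local reward depends on a small group of agents. The number of joint arms is exponential in $m$, but the number $\Aloc$ of local arms is $O(\rho)$ when groups and arm sets have bounded size. The purpose of the model is to make learning feasible in large, loosely coupled systems.

Multi-agent Thompson sampling \citep{verstraeten} draws an independent posterior sample for each local arm and pulls the best joint arm for these samples. \citet{jin} introduced the variant \alg, which includes MATS as the case $\epsilon=1$. With posterior variances inflated by $c=\log T$, they obtained the regret bound
$\tilde O\big(\rho\sqrt{((C/\epsilon)^\rho+\Aloc)T}\big)$.
This is informative only when $\rho=O(\log T)$. They also gave an exponential lower bound, but it uses no inflation, means far from the prior, and a restricted set of joint arms. This leaves the main question open: \emph{does MATS scale to many agents when each agent has few neighbours?}

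The difficulty is bias. An underestimated local arm is pulled less often, so its error tends to persist. Over the optimal joint arm, these biases can add up linearly in $\rho$, while the independent sampling noise grows only like $\sqrt\rho$. Inflating the variance by a factor of order $\rho$ restores the balance \citep{zhang24,huang}, but costs a factor $\sqrt\rho$ in the worst-case bound.

We show that the outcome depends on whether the bias can build up without also causing exploration. On a binary chain it cannot. Bias requires frequent switches onto and off the optimal joint arm, and frequent switches imply that switching is cheap. Cheap switches in turn let MATS explore short stretches of the chain separately. With enough branching, or with four arms, this argument breaks down and the algorithm can fail.

\textbf{Main contributions.}
\begin{itemize}
\item On chains and cycles with two arms per agent, \alg\ with polylogarithmic inflation has regret $\tilde O(\rho\sqrt T)$ for every fixed $\epsilon$ (Theorem~\ref{thm:upper}). This covers the Bernoulli 0101-Chain benchmark of \citet{bargiacchi}. To our knowledge, it is the first bound of minimax order for MATS on a connected graph of unbounded size.
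\item On a general hypergraph, the same theorem replaces $(C/\epsilon)^\rho$ by a polynomial. The inflation it needs counts each unbranched binary path only once, regardless of its length.
\item With at least four arms per agent, no connected graph of bounded degree allows MATS to scale with polylogarithmic inflation (Theorem~\ref{thm:lower}). In particular, for $c=\log T$, the coefficient of $\sqrt T$ in any regret bound must be $\exp(\rho^{\Omega(1)})$ on every such graph. With two arms, this holds on combs, complete binary trees, grids and expanders.
\end{itemize}

\section{Preliminary and Background}
There are $m$ agents and $\rho$ groups. A \emph{joint arm} is any choice of one arm per agent, and a \emph{local arm} is a choice of arms for the members of one group. We identify a joint arm with the set of its $\rho$ local arms. For a function $f$ on local arms and a set $S$ of them, we write $f(S)=\sum_{x\in S}f(x)$.

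Each local arm $x$ has an unknown mean $\mu(x)\in[-1,1]$. In round $t$, the learner pulls a joint arm $\bA_t$ and observes a noisy reward for each $x\in\bA_t$. Given the past and $\bA_t$, the $\rho$ noise terms are independent, centered and $1$-subgaussian. With $\ba^*$ an optimal joint arm, the regret is
\[
R_T=\EE\sum_{t=1}^T\big(\mu(\ba^*)-\mu(\bA_t)\big).
\]

A \emph{binary path} is a sequence of groups $\{i_0,i_1\},\dots,\{i_{r-1},i_r\}$ on distinct two-armed agents, where $i_1,\dots,i_{r-1}$ belong to no other group. The \emph{branch size} $b$ of a hypergraph is the least number of parts in a partition of its groups into binary paths and single groups. A binary chain has $b=1$, a binary cycle has $b=2$, and always $b\le\rho$.

When all groups are pairs, the hypergraph is a graph. A \emph{brush with $q$ teeth} in a graph consists of a connected set of agents, called the spine, and $q$ disjoint edges $\{u_i,u_i'\}$ outside it, with each $u_i$ adjacent to the spine. A comb is a path with a further path of length two attached to each vertex. Combs, complete binary trees and square grids contain brushes with $\Omega(\rho)$ teeth.

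\section{The $\epsilon$-Exploring Multi-Agent Thompson Sampling Algorithm}
We analyze the algorithm of \citet{jin} without modification. Its parameters are $\epsilon\in(0,1]$ and the inflation $c$. Let $n_t(x)$ and $\hat\mu_t(x)$ be the number of pulls and the empirical mean of $x$ before round $t$, both initially zero. Set $v_t(x)=c/(n_t(x)+1)$. Round $t$ has three steps.
\begin{enumerate}
\item Independently for each local arm $x$, draw $\xi_t(x)\sim\cN(0,v_t(x))$ with probability $\epsilon$, and set $\xi_t(x)=0$ otherwise.
\item Set $\theta_t=\hat\mu_t+\xi_t$ and pull $\bA_t=\arg\max_{\ba}\theta_t(\ba)$. Ties are broken by a fixed order.
\item Update the counts and empirical means of the local arms in $\bA_t$.
\end{enumerate}

\section{Finite-Time Frequentist Regret Analysis}
Throughout, $\ell=\log(e\Aloc T/\epsilon)$.

\subsection{Finite-Time Frequentist Regret Bound of \alg}
\begin{theorem}\label{thm:upper}
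There is a universal constant $C_1$ such that, on every hypergraph of branch size $b$ and for every $c\ge C_1b\,\ell^7\epsilon^{-8}$, the regret of \alg\ satisfies
\[
R_T\le C_1\ell^3\epsilon^{-7}\sqrt{c\,\rho\Aloc T}.
\]
In particular, on a binary chain or cycle, the smallest such $c$ gives $R_T=O(\epsilon^{-11}\ell^{13/2}\rho\sqrt T)$.
\end{theorem}

No algorithm improves on the order $\rho\sqrt T$ on a chain. If each local reward depends only on its left agent, the problem consists of $\rho$ independent two-armed bandits, and each costs $\Omega(\sqrt T)$ \citep{auer}.

\citet{jin} asked whether \alg\ can match the bound for MATS. At the inflation of Theorem~\ref{thm:upper}, the two bounds differ by a fixed power of $1/\epsilon$, instead of a power that grows with $\rho$.

\subsection{Technical Challenges and the Proof Outline}
Since $\theta_t(\bA_t)\ge\theta_t(\ba^*)$, the expected regret of a round is at most
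\[
\EE\big[(\theta_t-\mu)(\bA_t)\big]+\EE\big|(\hat\mu_t-\mu)(\ba^*)\big|.
\]
The first term concerns pulled arms and is easy to sum. The second concerns arms that may rarely be pulled. We bound it by a multiple of the first.

Draw a joint arm on a binary chain as a walk along two lanes, one of which is $\ba^*$. Call a stretch between two consecutive lane changes an \emph{island}. The proof has three parts.
\begin{enumerate}
\item If few islands have been pulled in an interval, the pull counts along each lane have small total variation. Summation by parts then shows that the estimation errors cancel at the square-root rate.
\item If two cheap islands lie on either side of an uncertain stretch, every joint arm can be rerouted through that stretch at small cost. The sampling noise then forces a large value of $\theta_t-\mu$ on the pulled arm nearby.
\item In an interval where all islands are expensive, few islands are ever pulled.
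\end{enumerate}
The third part needs the first two, and the first needs the third for earlier rounds. We close this loop by induction on time.

\subsection{Lower Bound on the Worst-Case Regret}
\begin{theorem}\label{thm:lower}
Fix $\epsilon$, $D$ and $K\ge2$, and let $\rho$ be sufficiently large. Consider a connected coordination graph with $\rho$ edges, maximum degree at most $D$, and $K$ arms per agent. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $K\ge4$;
\item[(b)] the graph contains a brush with at least $\rho^{2/3}$ teeth;
\item[(c)] the graph has diameter at most $\rho^{1/4}$.
\end{enumerate}
If $T\ge\rho^5$ and $\log T\le c\le\rho^{1/500}$, there is an instance on this graph on which \alg\ has $R_T\ge T/\rho^2$.
\end{theorem}

For $c=\log T$ we may take $T=\lfloor\exp(\rho^{1/500})\rfloor$. The regret is then at least $T/\mathrm{polylog}(T)$, which is $\exp(\rho^{\Omega(1)})\sqrt T$. In the hard instances, every joint arm is available and every local reward is deterministic or Gaussian with unit variance. We have not optimized the exponents in either theorem.

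\section{Conclusion and Future Work}
Bounded degree does not make multi-agent Thompson sampling scale. With four arms per agent, any inflation $c\ge\log T$ that avoids the regret in Theorem~\ref{thm:lower} must be polynomial in $\rho$, on every connected sparse graph. On binary chains, polylogarithmic inflation already gives the minimax rate.

Some cases remain open. We do not know what happens on chains with three arms, or exactly which graphs are tractable with two. Theorem~\ref{thm:upper} does not reach the choice $c=\log T$, and Theorem~\ref{thm:lower} does not address $c<\log T$.

\appendix

\section{Related Works}
A MAMAB is a combinatorial semi-bandit, so upper confidence bounds achieve regret $\tilde O(\sqrt{\rho\Aloc T})$ \citep{kveton}. Our question is whether independent posterior sampling does as well. General bounds for combinatorial Thompson sampling contain a term exponential in the action size \citep{wang,perrault}, although matroids avoid it \citep{wang}. Exponential lower bounds are known for Beta posteriors on specially chosen action sets \citep{wang,zhang21}. Polynomial bounds have been obtained by letting the inflation grow with the action size \citep{zhang24,huang}, or by sharing one Gaussian seed among all arms \citep{huang}.

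Several ideas in our proofs come from earlier work. Comparing the probability of a bad pull with that of an informative pull is due to \citet{agrawal}. Our last optimism step is standard for linear bandits \citep{abeille}. The balance between boundary costs and random fluctuations goes back to \citet{imry}. The bias of adaptively collected means was studied by \citet{whitehead}, \citet{nie} and \citet{shin}, and \citet{hamidi} used accumulated bias to defeat linear Thompson sampling.

\section{Table of Notations}
\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Description\\
\midrule
$c,\ \ell,\ b$ & inflation, logarithmic factor, branch size\\
$v,\ \xi$ & variance parameter and sampling noise\\
$\beta$ & estimation error $\hat\mu-\mu$, so that $\theta=\mu+\beta+\xi$\\
$\bA|_I$ & local arms of $\bA$ on the edges in $I$\\
$I^\alpha$ & local arms on the edges in $I$ in which both agents play $\alpha$\\
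$\nu(I)$ & least cost of an island inside $I$\\
$N_I(\bA)$ & number of islands of $\bA$ inside $I$\\
$\PP_t,\ \EE_t$ & probability and expectation given the history before round $t$\\
\bottomrule
\end{tabular}
\end{center}
We omit the index $t$ when the round is clear.

\section{Frequentist Regret Analysis of \alg}\label{app:upper}
This section proves Theorem~\ref{thm:upper}. Here and in Appendix~\ref{app:lemmas}, $\lesssim$ hides universal constants. Set
\[
\Lambda=C_\Lambda\ell^4\epsilon^{-6},\qquad \delta=\frac{\epsilon}{C_\delta\Lambda},\qquad k=\lceil C_k\ell/\delta\rceil .
\]
We choose the large constants in the order $C_\delta,C_k,C_\Lambda,C_1$. The hypothesis on $c$ then makes $c\epsilon/(bk\ell^2)$ larger than any constant we need. The constants hidden in Appendix~\ref{app:lemmas} do not depend on $C_\Lambda$.

\subsection{Strands, islands and regular rounds}
Label the two arms of each agent on a binary path so that $\ba^*$ plays $0$. An \emph{interval} is a set of consecutive edges of one path. For a \emph{lane} $\alpha\in\{0,1\}$, write $\bar\alpha=1-\alpha$. A \emph{strand} is either a set $I^\alpha$ or a single local arm.

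For an interval $J$ with $|J|\ge2$, the \emph{$\alpha$-island on $J$} assigns $\alpha$ to the inner agents of $J$ and $\bar\alpha$ to its two end agents. Its \emph{cost} is $\mu(J^{\bar\alpha})$ minus the total mean of its local arms. If a joint arm contains the island, flipping the inner agents changes only the local arms on $J$ and raises the mean by the cost.

Let $\nu(I)$ be the least cost of an island on a subinterval of $I$, with $\nu(I)=4$ if $|I|=1$. Then $\nu(I)\le4$, and $\nu$ does not decrease when we pass to a subinterval. Lane $\alpha$ is \emph{optimal on $I$} if every $\bar\alpha$-island inside $I$ has nonnegative cost. Lane $0$ is optimal on every interval, because $\ba^*$ is optimal. Both lanes are optimal if $\nu(I)>0$.

Let $C_0$ be a large universal constant. By Lemma~\ref{lem:conc}, with probability at least $1-e^{-20\ell}$, in all rounds,
\begin{equation}\label{eq:mart}
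\Big|\sum_{x\in S}n_t(x)\beta_t(x)\Big|\le C_0\sqrt{\ell\,n_t(S)}\quad\text{for every strand }S.
\end{equation}
We call a sample \emph{typical} if $|\xi(S)|\le C_0\sqrt{\ell\,v(S)}$ for every strand $S$. This has conditional probability at least $1-e^{-20\ell}$.

Round $t$ is \emph{regular} if \eqref{eq:mart} holds at time $t$ and
\begin{equation}\label{eq:regular}
\sum_{t'<t}N_I(\bA_{t'})\le\frac{\Lambda c|I|}{\nu(I)^2}\quad\text{for every interval $I$ with }\nu(I)>0.
\end{equation}
Regularity is determined by the history before round $t$.

A strand is \emph{light} if it is a single local arm, or if it equals $I^\alpha$ with $\nu(I)>0$ and $v(I^\alpha)<\nu(I)^2/(2\Lambda)$. Substrands of light strands are light. The \emph{cells} of $(I,\alpha)$ are obtained by cutting $I$ from left to right, each time taking the longest interval $P$ with $P^\alpha$ light. The union of two consecutive cells is therefore not light.

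The next three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:bias}
In a regular round, if $S$ is a disjoint union of $r$ light strands, then $|\beta(S)|\lesssim\ell\sqrt{r\,v(S)/c}$.
\end{lemma}

\begin{lemma}\label{lem:explore}
In a regular round $t$, let lane $\alpha$ be optimal on $I$, and let $P_1,\dots,P_r$ be the cells of $(I,\alpha)$. Let $k<j\le r-k$ and $W=P_{j-k}\cup\dots\cup P_{j+k}$. With conditional probability at least $\epsilon^3/3000$, the sample is typical and some interval $J\subseteq W$ satisfies
\[
(\theta-\mu)(\bA_t|_J)\ge\max\Big\{\tfrac14\sqrt{\epsilon\,v(P_j^\alpha)},\ \nu(I)\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:regular}
With probability at least $1-e^{-10\ell}$, all rounds are regular.
\end{lemma}

\subsection{Putting everything together}
Fix a regular round and put $\omega=\sum_{x\in\bA_t}|\theta(x)-\mu(x)|$. Since $\theta(\bA_t)\ge\theta(\ba^*)$ and $\xi$ is centered,
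\begin{equation}\label{eq:oneround}
\EE_t[\mu(\ba^*)-\mu(\bA_t)]\le\EE_t\omega+|\beta(\ba^*)|.
\end{equation}
Take a partition of the groups into $b$ parts, and cut each binary path into its cells for lane $0$. Call a cell \emph{interior} if it has at least $k$ cells on each side. Let $\beta_{\rm int}$ be the sum of $|\beta(P^0)|$ over interior cells $P$.

Apply Lemma~\ref{lem:explore} to each interior cell. Each edge lies in at most $2k+1$ of the resulting windows $W$, so
\[
\sum_{P\text{ interior}}\sqrt{v(P^0)}\lesssim k\epsilon^{-7/2}\,\EE_t\omega .
\]
Lemma~\ref{lem:bias} and $c\ge k\ell^2/\epsilon$ now give $\beta_{\rm int}\lesssim\sqrt k\,\epsilon^{-3}\EE_t\omega$.

The rest of $\ba^*$ consists of at most $2bk$ light strands. By Lemma~\ref{lem:bias} and the choice of $c$,
\[
|\beta(\ba^*)|\le\beta_{\rm int}+y,\qquad\text{where }y=\tfrac14\sqrt{\epsilon\,v(\ba^*)}.
\]
By Lemma~\ref{lem:anti}, $\xi(\ba^*)\ge2y$ with probability at least $\epsilon/11$. On this event,
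\[
\omega\ge(\theta-\mu)(\bA_t)\ge(\theta-\mu)(\ba^*)\ge y-\beta_{\rm int}.
\]
Hence $y\le\beta_{\rm int}+11\,\EE_t\omega/\epsilon$. The right side of \eqref{eq:oneround} is therefore $\lesssim\ell^{5/2}\epsilon^{-7}\EE_t\omega$.

In a regular round, $|\beta(x)|\le\sqrt{v(x)}$ for every $x$. Thus $\omega\le(1+M)\sum_{x\in\bA_t}\sqrt{v_t(x)}$, where $M=\max_{t,x}|\xi_t(x)|/\sqrt{v_t(x)}$ satisfies $\EE M\lesssim\sqrt\ell$. On every run,
\[
\sum_{t=1}^T\sum_{x\in\bA_t}\sqrt{v_t(x)}\le2\sum_x\sqrt{c\,n_{T+1}(x)}\le2\sqrt{c\,\rho\Aloc T}.
\]
By Lemma~\ref{lem:regular}, irregular rounds contribute at most $2\rho Te^{-10\ell}\le1$ to the regret. Summing over rounds proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:bias}}
By Cauchy--Schwarz, it suffices to treat one light strand. For a single arm, \eqref{eq:mart} and $|\mu(x)|\le1$ give $|\beta(x)|\lesssim\sqrt{\ell\,v(x)/c}$.

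Now let $I^\alpha$ be light with $|I|\ge2$, and put $\nu=\nu(I)$. Write $n_e$ for the count of the lane-$\alpha$ arm on edge $e$. All these counts are positive, since $v(I^\alpha)<c$. For $U=1,2,4,\dots$, let $H_U$ be the smallest interval containing $\{e\in I:n_e\le U\}$, and let $H_{1/2}=\emptyset$.

Fix a nonempty $H=H_U$. In each past round, the edges of $H$ on which the lane-$\alpha$ arm was pulled form a union of maximal intervals. Over all past rounds, at most $2U$ of these intervals contain an end edge of $H$. Each of the others comes from an $\alpha$-island inside $H$. By \eqref{eq:regular}, there are at most $Z=\Lambda c|H|/\nu^2$ of those.

It follows that $n_e\le2U+Z$ on $H$. If $Z\ge2U+1$, then $v(H^\alpha)\ge c|H|/(2Z)=\nu^2/(2\Lambda)$, which contradicts lightness. So the vector $(n_e)_{e\in H}$ is a sum of at most $5U$ indicators of intervals. Its maximum is at most $5U$ and its total variation is at most $10U$.

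The set $H_U\setminus H_{U/2}$ consists of at most two intervals. On each such interval $J$, we have $U/2<n_e\le5U$, so the weights $1/n_e$ have maximum and total variation $O(1/U)$. Summation by parts, with \eqref{eq:mart} applied to the prefixes of $J$, gives
\[
|\beta(J^\alpha)|\lesssim U^{-1}\sqrt{\ell\,U|J|}\lesssim\sqrt{\ell\,v(J^\alpha)/c}.
\]
These $O(\ell)$ intervals partition $I$, and Cauchy--Schwarz completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}
\emph{Step 1: a core with two gates.} Start with $Q=P_j$. While the next four cells to the right have total lane-$\alpha$ variance above $\delta v(Q^\alpha)$, add them to $Q$. Then do the same on the left. Each addition multiplies $v(Q^\alpha)$ by at least $1+\delta$, and $c/T\le v(Q^\alpha)\le c\rho$. So there are $O(\ell/\delta)$ additions.

For large $C_k$, we end inside $W$ with a core $Q$ and an adjacent \emph{gate} of four cells on each side. Put $V=v(Q^\alpha)$. Each gate has lane-$\alpha$ variance at most $\delta V$. Set $\gamma=\sqrt{2\Lambda\delta V}$.

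\emph{Step 2: each gate contains an $\alpha$-island of cost at most $2\gamma$.} Two consecutive cells of a gate do not form a light strand, so they contain an island of cost at most $\gamma$. In particular, $\nu(I)\le\gamma$. Each gate contains two such islands on edge-disjoint intervals. If either is an $\alpha$-island, we are done.

Otherwise, insert both islands into lane $\alpha$. This loses at most $2\gamma$, and the stretch between them is an $\alpha$-island. Flipping that stretch leaves one long $\bar\alpha$-island. The loss is therefore the sum of the costs of the middle $\alpha$-island and the long $\bar\alpha$-island. The latter cost is nonnegative, since lane $\alpha$ is optimal. So the former is at most $2\gamma$.

\emph{Step 3: rerouting.} Fix one such $\alpha$-island in each gate before the sample is drawn. Modify $\bA_t$ as follows. If $\bA_t$ plays $\alpha$ at some agent of the left island, ends included, mark one such agent. Otherwise, insert the island and mark its first inner agent. Do the mirror image on the right. Finally, set all agents between the two marks to $\alpha$.

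The insertions lose at most $4\gamma$. The last step flips only $\bar\alpha$-islands inside $I$, so it loses nothing. The resulting joint arm $\bB$ thus has $\mu(\bB)\ge\mu(\bA_t)-4\gamma$.

It differs from $\bA_t$ only on an interval $J\subseteq W$. On $J$, it consists of $Q^\alpha$, at most one lane-$\alpha$ strand in each gate, and possibly two further arms. These are the first arm $x_1$ of the left island and the last arm $x_2$ of the right island. Since $\theta(\bA_t)\ge\theta(\bB)$,
\begin{equation}\label{eq:reroute}
(\theta-\mu)(\bA_t|_J)\ge(\theta-\mu)(\bB|_J)-4\gamma.
\end{equation}

\emph{Step 4: optimism.} Apply Lemma~\ref{lem:anti} to the disjoint sets $Q^\alpha$, $\{x_1\}$ and $\{x_2\}$. With probability at least $(\epsilon/11)^3-e^{-20\ell}\ge\epsilon^3/3000$, the sample is typical,
\[
\xi(Q^\alpha)\ge\tfrac12\sqrt{\epsilon V},\qquad\text{and}\qquad
\xi(x_i)\ge\tfrac12\sqrt{\epsilon\,v(x_i)}\ge|\beta(x_i)|\quad(i=1,2).
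\]
On this event, \eqref{eq:reroute} and Lemma~\ref{lem:bias} give
\[
(\theta-\mu)(\bA_t|_J)\ge\tfrac12\sqrt{\epsilon V}-2C_0\sqrt{\ell\delta V}-O\big(\ell\sqrt{kV/c}\big)-4\gamma\ge\tfrac14\sqrt{\epsilon V}\ge\gamma,
\]
by the choices of $\delta$ and $c$. Since $V\ge v(P_j^\alpha)$ and $\gamma\ge\nu(I)$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}
Fix an interval $I$ with $\nu=\nu(I)>0$. We first prove that, in a regular round,
\begin{equation}\label{eq:drift}
\EE_tN_I(\bA_t)\lesssim\ell^3\epsilon^{-6}\,\frac{\EE_t\,v(\bA_t|_I)}{\nu^2}+\frac1T.
\end{equation}

\emph{Active windows.} Every strand $S$ inside $I$ splits greedily into at most $1+4\Lambda v(S)/\nu^2$ light strands. By Lemma~\ref{lem:bias} and the choice of $c$,
\[
|\beta(S)|\le\sqrt{v(S)}+v(S)/\nu.
\]
For a joint arm $\bB$ and an interval $W\subseteq I$, the set $\bB|_W$ splits into at most $2N_W(\bB)+3$ strands. These are its lane changes and the runs between them. Call $W$ \emph{active} for $\bB$ if
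\[
(2N_W(\bB)+3)\,v(\bB|_W)\ge\frac{\nu^2}{C\ell},
\]
where $C$ is a large universal constant. If $W$ is not active and the sample is typical, Cauchy--Schwarz gives
\begin{equation}\label{eq:inactive}
\sum_{S}\big(|\xi(S)|+|\beta(S)|\big)\le\frac\nu{16},
\end{equation}
where $S$ ranges over the strands of $\bB|_J$, for any interval $J\subseteq W$.

Let $\zeta\in(0,1]$. An active window has $N_W(\bB)\ge1/\zeta$ or $v(\bB|_W)\ge\zeta\nu^2/(5C\ell)$. So any family of edge-disjoint windows in $I$ has at most
\begin{equation}\label{eq:active}
\Phi(\bB)=\zeta N_I(\bB)+\frac{5C\ell\,v(\bB|_I)}{\zeta\nu^2}
\end{equation}
active members.

Fix a lane $\alpha$. The $\bar\alpha$-islands of $\bA_t$ inside $I$ are edge-disjoint. Call one \emph{long} if it meets more than $7k$ cells of $(I,\alpha)$, and \emph{short} otherwise.

\emph{Long islands.} Group the cells into consecutive windows of $2k+1$ cells, dropping any remainder. Every long island contains a whole window. By Lemma~\ref{lem:explore} and \eqref{eq:inactive}, each window is active for $\bA_t$ with probability at least $\epsilon^3/3000$. Hence the number of windows, and so the number of long islands, is $\lesssim\epsilon^{-3}\EE_t\Phi(\bA_t)$.

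\emph{Short islands.} Fix an interval $W\subseteq I$, and let $\mathcal E_W$ be the event that $\bA_t$ has a short $\bar\alpha$-island inside $W$. Form $\theta'$ by independently redrawing the noise on $W^\alpha$, and let $\bA'$ be the joint arm it selects. Then $\bA'$ and $\bA_t$ have the same conditional law.

Given a sample in $\mathcal E_W$, choose a short island in $W$, say on $J$. Lemma~\ref{lem:bias} gives $|\beta(J^\alpha)|\le\frac12\sqrt{\epsilon\,v(J^\alpha)}$. So $\theta'(J^\alpha)\ge\mu(J^\alpha)$ with probability at least $\epsilon/11$.

Suppose that this happens, that both samples are typical, and that $W$ is active for neither joint arm. The island's own arms were not redrawn. By \eqref{eq:inactive}, flipping the island gains at least $15\nu/16$ under $\theta'$, so
\[
\theta'(\bA')\ge\theta'(\bA_t)+15\nu/16.
\]
On the other hand, $\theta(\bA')\le\theta(\bA_t)$, and \eqref{eq:inactive} gives $|\theta'(\bB)-\theta(\bB)|\le\nu/8$ for both $\bB=\bA_t$ and $\bB=\bA'$. Thus $\theta'(\bA')\le\theta'(\bA_t)+\nu/4$, a contradiction. We conclude that
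\[
\tfrac{\epsilon}{11}\,\PP_t(\mathcal E_W)\le2\,\PP_t(W\text{ is active for }\bA_t)+2e^{-20\ell}.
\]

For each power of two $L\le|I|$, take the intervals of length $3L$ that start at multiples of $L$, intersected with $I$. They form three edge-disjoint families. Every island with length in $[L,2L)$ lies in one of these windows, and each window holds at most three such $\bar\alpha$-islands. Summing over the $O(\ell)$ families, the expected number of short islands is $\lesssim\ell\epsilon^{-1}\EE_t\Phi(\bA_t)+1/T$.

\emph{Closing the induction.} Adding both kinds of islands and both lanes gives
\[
\EE_tN_I(\bA_t)\lesssim\ell\epsilon^{-3}\,\EE_t\Phi(\bA_t)+1/T.
\]
Take $\zeta$ to be a small constant times $\epsilon^3/\ell$. The first term of \eqref{eq:active} can then be absorbed on the left, which proves \eqref{eq:drift}.

On every run, $\sum_tv_t(\bA_t|_I)\le4c|I|(1+\log T)$. Also $N_I\le|I|$, $v(\bA_t|_I)\le c|I|$ and $\nu\le4$. Two applications of Lemma~\ref{lem:chernoff} therefore give, with probability at least $1-2e^{-20\ell}$,
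\[
\sum_{t\text{ regular}}N_I(\bA_t)\lesssim\ell^4\epsilon^{-6}\,\frac{c|I|}{\nu^2}.
\]
The hidden constant does not depend on $C_\Lambda$, so we may choose $C_\Lambda$ to exceed it. Take a union bound over the at most $\rho^2$ intervals, and intersect with the event \eqref{eq:mart}. On the resulting event, if all rounds before $t$ are regular, then so is round $t$. \qed

\section{Proof of the Lower Bound}
This section proves Theorem~\ref{thm:lower}. Hidden constants may now depend on $\epsilon$, $D$ and $K$, and $x\ll y$ means that $x/y\to0$ as $\rho\to\infty$. The hypotheses give $\ell\lesssim c\le\rho^{1/500}$.

\subsection{Reduction and common setup}
Condition (c) implies (b). Take a breadth-first tree, and call a non-leaf vertex a twig if all its children are leaves. Every vertex is within distance one of a path from the root to a twig, so there are $\Omega(\rho^{3/4})$ twigs. Each twig forms a tooth with one of its children. The vertices that are neither twigs nor leaves form the spine.

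If (c) fails, some shortest path has more than $\rho^{1/4}$ edges, and it is an induced path. It remains to treat a brush with $K\ge2$, and a long induced path with $K\ge4$.

Both constructions use
\[
s=\rho^{-2},\qquad n_0=\lceil c\ell^2/s^2\rceil,\qquad g=\frac{s}{c\ell^3}.
\]
Each specifies a family of \emph{legal} joint arms. A local arm that occurs in no legal joint arm is \emph{forbidden} and has reward $-1$. Certain local arms $z_i$ have rewards $\cN(\mu_i,1)$, with the means $\mu_i$ drawn independently from a prior. All other rewards are deterministic and nonpositive, so $\hat\mu\ge\mu$ on them at all times.

We will show that the following holds with probability at least $1/2$ over the prior and the run. All means lie in $[-1,1]$, a joint arm $\bh$ beats every other by at least $4s$, and $\bh$ is pulled at most $20n_0\le T/2$ times. Some fixed choice of the means then has $R_T\ge sT=T/\rho^2$.

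Call a round \emph{critical} if $\bh$ has so far been pulled between $n_0$ and $20n_0$ times. Below, ``with high probability'' means with failure probability at most $e^{-10\ell}$. We use $O(\rho^2T)$ such bounds and argue up to the first failure. They include $|\mu_i|\lesssim s\sqrt\ell$, and, for every local arm and round,
\[
|\beta(x)|\lesssim\sqrt{\ell\,v(x)/c},\qquad|\xi(x)|\lesssim\sqrt{\ell\,v(x)}.
\]
In particular, an arm pulled $n_0$ times has $|\beta|+|\xi|\ll s$.

Let $E$ be a set of edges and $\Delta\in(0,1]$. Call $\bA$ \emph{$(E,\Delta)$-improvable} if some joint arm $\bB$ has the same local arms outside $E$, satisfies $\mu(\bB)\ge\mu(\bA)+\Delta$, and has only deterministic arms in $\bB\setminus\bA$.

\begin{lemma}\label{lem:improve}
With high probability, $\bA_t$ is $(E,\Delta)$-improvable in $O(|E|^3c\ell/\Delta^2)$ rounds.
\end{lemma}
\begin{proof}
Condition on the means. Let $X$ be the set of local arms on $E$ with fewer than $n_1=C|E|^2c\ell/\Delta^2$ pulls, where $C$ is large. The arm $\bA_t$ meets $X$ in $O(|E|n_1)$ rounds. In any other round, it equals the best joint arm $\bA^\circ$ that avoids $X$, which is determined by the noise outside $X$.

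Suppose that $\bA^\circ$ is improved by $\bB$. With high probability, every arm on $E$ outside $X$ has $|\theta-\mu|\le\Delta/(4|E|)$. Then
\[
\theta(\bB)-\theta(\bA^\circ)\ge\Delta/2+\xi(\bB\cap X).
\]
Given the noise outside $X$, the last term is nonnegative with probability at least $1/2$. In that case $\bA_t$ meets $X$. Hence
\[
\PP_t(\bA_t\text{ is improvable})\le3\,\PP_t(\bA_t\text{ meets }X)+e^{-10\ell},
\]
and Lemma~\ref{lem:chernoff} finishes the proof.
\end{proof}

In both constructions, every illegal joint arm contains a forbidden arm, and some legal joint arm is entirely deterministic. The absolute means of the other local arms sum to at most $1/4$. So Lemma~\ref{lem:improve}, with all edges and $\Delta=1/2$, shows that there are $O(n_0/\rho)$ illegal rounds.

\subsection{Brushes}
\emph{The instance.} Keep $q\gtrsim\rho^{2/3}$ teeth whose agents $u_i$ are pairwise nonadjacent, and call these agents tips. In a legal joint arm, all agents other than the spine and the tips play $0$. In a \emph{low} arm, the spine plays $0$ and each tip plays $0$ or $1$. In $\bh$, the spine and all tips play $1$. These are all the legal arms.

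Let $z_i$ be the local arm $(u_i,u_i')=(1,0)$, with $\mu_i\sim\cN(0,s^2)$. Write $x^-=\max\{-x,0\}$. On one spine edge, give the arm $(0,0)$ the reward $-w$, where $w=q(\EE\mu_1^-+g)$. All remaining rewards that are not forbidden are zero. Note that
\begin{equation}\label{eq:margin}
s\ell\sqrt\rho\ll qg.
\end{equation}
The arm $\bh$ beats the best low arm by $w-\sum_i\mu_i^-$. With high probability, this is at least $qg/2\ge4s$.

Call $i$ \emph{bad} if $\mu_i\le-s$. With high probability, there are $\Omega(q)$ bad indices. A low arm that uses a bad $z_i$ is improvable by $s$ on the edges at $u_i$. By Lemma~\ref{lem:improve}, in a critical round every bad $z_i$ has been pulled $O(n_0)$ times.

\emph{The bias.} Fix a critical round. Write $n_i,\hat\mu_i,\theta_i$ for the quantities at $z_i$, and $\sigma_i^2=v(z_i)$. Given the history, the $\mu_i$ are independent with laws $\cN(m_i,\tau_i^2)$, where
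\begin{equation}\label{eq:posterior}
m_i=\frac{n_is^2}{1+n_is^2}\,\hat\mu_i,\qquad\tau_i^2=\frac{s^2}{1+n_is^2}.
\end{equation}
Let $\psi(y)=\EE\max\{Z-y,0\}$ for a standard normal $Z$. Then
\[
\EE_t\mu_i^-=m_i^-+\tau_i\psi(|m_i|/\tau_i),\qquad
\EE_t\theta_i^-=\hat\mu_i^-+\epsilon\sigma_i\psi(|\hat\mu_i|/\sigma_i).
\]
Since $n_i\ge n_0$ and $c\ge4/\epsilon^2$, we have $\epsilon\sigma_i\ge\tau_i$ and
$|m_i|/\tau_i\ge|\hat\mu_i|\sqrt{n_i/2}\ge|\hat\mu_i|/\sigma_i$.
As $\psi$ is decreasing,
\[
\EE_t\theta_i^--\EE_t\mu_i^-\ge\frac{\hat\mu_i^-}{1+n_is^2}.
\]
The right side is nonnegative, and it is $\Omega(\ell g)$ for bad $i$.

With high probability, $\sum_i\mu_i^-$ is within $O(s\sqrt{q\ell})$ of both its prior mean and its posterior mean. The same bound holds between $\sum_i\theta_i^-$ and its conditional mean. By \eqref{eq:margin},
\begin{equation}\label{eq:brushbias}
\sum_i\theta_i^-\ge w+2qg.
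\end{equation}

\emph{The arm $\bh$ is abandoned.} Let $\bB$ be the low arm that uses exactly those $z_i$ with $\theta_i>0$, and put $\mathcal Z=\{z_1,\dots,z_q\}$. All arms of $\bh$ have at least $n_0$ pulls, so $|\xi(\bh\setminus\mathcal Z)|\ll qg$ with high probability. By \eqref{eq:brushbias},
\begin{equation}\label{eq:lowwins}
\theta(\bB)-\theta(\bh)\ge qg+\xi(\bB\setminus\mathcal Z).
\end{equation}
Given the $\theta_i$, the last term is symmetric. So the best legal arm is low with probability at least $1/3$. By Lemma~\ref{lem:chernoff}, after $19n_0$ critical rounds, low arms have been pulled at least $2n_0$ times.

Consider any later critical round. On edges away from the tips, the local arms of low arms have at least $n_0$ pulls, so their total noise is $\ll qg$. For $\alpha\in\{0,1\}$, let $\eta_i^\alpha$ be the noise of a low arm on the edges at $u_i$ when $u_i$ plays $\alpha$, excluding $z_i$. One of these two choices has been pulled $n_0$ times. Hence, for some $r=O(s\sqrt\ell)$, both $|\theta_i|$ and one of $|\eta_i^0|,|\eta_i^1|$ are at most $r/2$.

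The best low arm collects $\max\{\eta_i^0,\eta_i^1+\theta_i\}$ at tip $i$. Under these bounds, clipping both $\eta_i^\alpha$ to $[-r,r]$ cannot increase this maximum. So the best low arm satisfies \eqref{eq:lowwins} with the noise at each tip clipped. Given the $\theta_i$, the clipped terms are independent and symmetric. By Hoeffding's inequality, their sum is $O(s\ell\sqrt q)\ll qg$ with high probability.

Thus $\bh$ is never pulled again, and its count is at most $20n_0$.

\subsection{Induced paths with four arms}
\emph{The instance.} Set
\[
q=\lfloor\rho^{1/50}\rfloor,\qquad\Gamma=q^2s,\qquad\lambda=q^{10},\qquad t_0=q^6n_0.
\]
Then $s\sqrt{q\ell}\ll qg$ and $t_0\le T$. We use $O(\lambda)\ll\rho^{1/4}$ consecutive agents of the induced path. View their arms as the vertices of a layered directed graph of width four. In a legal joint arm, these agents follow a path from the first layer to the last, and all other agents play $0$. The layered graph has three parts.

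\begin{itemize}
\item The \emph{left} part has two disjoint tracks. The \emph{trunk} is a plain path. The \emph{clock} consists of one plain edge and $\lambda$ diamonds in series, where a diamond is a pair of parallel routes of length two. The \emph{right} part is the mirror image.
\item The \emph{middle} part has layers $0,\dots,2q+1$. Two internally disjoint paths $\mathsf O$ and $\mathsf P$ join the left trunk to the right trunk. Let $z_i$ be the edge of $\mathsf P$ from layer $2i-1$ to layer $2i$. The edges of $\mathsf P$ between consecutive $z_i$ are \emph{connectors}.
\item In the middle, a path $\mathsf U$ continues the left clock up to layer $2q-2$, and has an edge to the tail of each $z_i$. A path $\mathsf L$ runs from layer $3$ to the right clock, and receives an edge from the head of each $z_i$.
\end{itemize}

Let $\bh$ and $\bo$ use both trunks, and follow $\mathsf P$ and $\mathsf O$ respectively. A \emph{pass through $z_i$} uses the left clock, $\mathsf U$, the edge $z_i$, $\mathsf L$ and the right clock.

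For $1<i<q$, the arm $z_i$ is Gaussian, with $\mu_i$ distributed as $-|\cN(0,s^2)|$. Each connector has reward $-\Gamma$. The plain edge of each clock has reward $-2q\Gamma$. One edge of $\mathsf O$ has reward $\EE\mu(\bh)-qg$, with the expectation over the prior. All remaining rewards that are not forbidden are zero, including those of $z_1$ and $z_q$.

Every legal arm that uses a clock has mean at most $-2q\Gamma$. So, with high probability, $\bh$ beats every other joint arm by at least $qg/2\ge4s$.

Edges from the path to other agents attach at most $D$ zero-reward local arms to each vertex of the layered graph. We count them as part of any path through that vertex. Edges that do not touch the path contribute equally to all legal arms, and we ignore them.

\emph{Step 1: connectors are rare outside $\bh$.} A legal arm other than $\bh$ that uses a connector enters $\mathsf P$ from $\mathsf U$ or leaves it for $\mathsf L$. Entering one $z_i$ later, or leaving one earlier, gains at least $\Gamma$ and adds only deterministic arms. By Lemma~\ref{lem:improve} with $|E|=O(q)$, such arms are pulled $O(n_0/q)$ times.

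\emph{Step 2: all but $O(n_0/q)$ of the first $t_0$ rounds are passes.} Put $y_0=q^6s$. The \emph{usual route} through a clock takes the more often traversed side of each diamond. For $t\le t_0$, every variance is at least $c/t_0$. By Lemma~\ref{lem:anti}, the other side of a diamond is better by $\Omega(\sqrt{c/t_0})$ with constant probability, independently across diamonds. With high probability, the best route therefore beats the usual route by
\[
\Omega\big(\lambda\sqrt{c/t_0}\big)=\Omega(q^7s/\ell)\gg y_0+2q\Gamma.
\]

Call a round $t\le t_0$ \emph{favourable} if both usual routes have noise at least $-y_0$, and the middle of some pass has sample at least $-y_0/2$. In such a round, each clock has a route with sample at least $y_0$.

Suppose that a legal arm which misses a clock is pulled in a favourable round. Let $S$ be its part outside the clocks. Comparing with the pass gives $\theta(S)\ge y_0/2$, while $\mu(S)\le0$. There are $O(q^2)$ possible sets $S$, each with $O(q)$ arms on which $\beta$ can be nonzero. So $|(\theta-\mu)(S)|\lesssim\sqrt{q\ell\,v(S)}$ with high probability, and hence $v(S)\gtrsim y_0^2/(q\ell)$.

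The variances of the pulled arms along the path sum to $O(\lambda c\ell)$ over the whole run. The number of these rounds is thus $O(\lambda qc\ell^2/y_0^2)=O(n_0/q)$. Together with Step 1, all but $O(n_0/q)$ favourable rounds are passes.

By symmetry of the noise, each round is favourable with probability at least $1/8$, using the pass through $z_1$. So $2n_0/q$ passes occur within the first $O(n_0/q)$ rounds. From then on, the usual routes have noise $O(q^{11/2}s)$, and the middle of the most frequent pass has sample at least $-O(q^{3/2}s)$. All remaining rounds up to $t_0$ are therefore favourable.

\emph{Step 3: counts of the $z_i$.} With high probability, the middle $S$ of every pass satisfies $|(\theta-\mu)(S)|\le C\sqrt{\ell\,v(S)}$ in every round. Call the pass \emph{$y$-uncertain} if this bound exceeds $y$. The variances of the pulled middle arms sum to $O(qc\ell)$. Hence
\begin{equation}\label{eq:uncertain}
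\text{$y$-uncertain passes are pulled }O(qn_0s^2/y^2)\text{ times in total.}
\end{equation}

In each round, the middle of the pass through $z_1$ has a nonnegative sample with probability at least $1/2$. By Step 2 and \eqref{eq:uncertain}, within $O(qn_0)$ rounds the algorithm pulls a pass that has a nonnegative middle sample and is not $(s/4)$-uncertain. That middle has sample at least $-s/2$ in every later round.

Call $i$ \emph{bad} if $\mu_i\le-s$. From that time on, a pass through a bad $z_i$ can be pulled only while it is $(s/4)$-uncertain. So there are $O(qn_0)$ passes through bad arms in the whole run. With high probability, there are $\Omega(q)$ bad indices. Using Step 1, we obtain that
\begin{equation}\label{eq:fewpulls}
\text{in every critical round, $\Omega(q)$ bad indices have $n_i=O(n_0)$.}
\end{equation}

We also need lower bounds on the counts. With probability at least $1-1/q$, every Gaussian arm has $|\mu_i|\ge s/q^2$. Fix a large constant $C_2$. While $n_i<C_2\ell/\mu_i^2$, both $|\mu_i|$ and $|\beta(z_i)|$ are $O(\sqrt{v(z_i)})$, because $\ell\lesssim c$. The middle of the pass through $z_i$ then has sample at least $|\mu_i|$ with constant probability.

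Any pass pulled in such a round is $(s/(2q^2))$-uncertain, since its mean is nonpositive. By Step 2 and \eqref{eq:uncertain}, there are $O(q^5n_0)\ll t_0$ such rounds before $t_0$. Lemma~\ref{lem:chernoff} now gives
\begin{equation}\label{eq:manypulls}
n_i\ge C_2\ell/\mu_i^2\qquad\text{for all $1<i<q$ after round $t_0$.}
\end{equation}

\emph{Step 4: the bias.} By Step 2, every critical round comes after $t_0$. Given the history, the $\mu_i$ are independent, with the normal laws in \eqref{eq:posterior} truncated to $(-\infty,0]$. By \eqref{eq:manypulls}, $\hat\mu_i\le\mu_i/2$ and $m_i/\tau_i\le-\sqrt{C_2\ell/8}$.

The last condition is determined by the history. When it holds and $C_2$ is large, the truncation changes the joint law by at most $e^{-20\ell}$ in total variation. So $|\sum_i(m_i-\mu_i)|\lesssim s\sqrt{q\ell}$ with high probability. Moreover,
\[
\sum_i(\hat\mu_i-m_i)=\sum_i\frac{\hat\mu_i}{1+n_is^2}\le-\Omega(q\ell g),
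\]
because all terms are negative and \eqref{eq:fewpulls} holds. The noise on $\bh\setminus\bo$ and the deviation of $\mu(\bh)$ from its prior mean are both $\ll qg$. Hence, with high probability, in every critical round,
\[
\theta(\bh\setminus\bo)\le\mu(\bo\setminus\bh)-qg.
\]

\emph{Step 5: the arm $\bh$ is abandoned.} In a critical round, $\bh$ can thus be pulled only if $\xi(\bo\setminus\bh)\le-qg$. The arms in $\bo\setminus\bh$ belong to no other legal joint arm. Negating their noise preserves the law of the sample and makes $\bo$ the best legal arm. Therefore
\[
\PP_t(\bA_t=\bh)\le\PP_t(\bo\text{ is the best legal arm})+e^{-10\ell}.
\]
By Lemma~\ref{lem:chernoff}, $\bh$ is pulled in at most $9n_0$ critical rounds before $\bo$ has been the best legal arm $2n_0$ times. By then, $\bo$ has been pulled at least $n_0$ times. From that point on, $|\xi(\bo\setminus\bh)|\ll qg$, and $\bh$ is never pulled again. This completes the proof of Theorem~\ref{thm:lower}. \qed

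\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:conc}
Fix a set $S$ of local arms, a round $t$ and $y>0$. Then
\[
\PP\Big(\Big|\sum_{x\in S}n_t(x)\beta_t(x)\Big|>\sqrt{2y\,n_t(S)}\Big)\le2\rho Te^{-y},\qquad
\PP_t\big(|\xi_t(S)|>\sqrt{2y\,v_t(S)}\big)\le2e^{-y}.
\]
\end{lemma}
\begin{proof}
The first sum, $M_t$, is the total reward noise observed on $S$. For every real $u$, the process $\exp(uM_t-u^2n_t(S)/2)$ is a supermartingale. Apply Markov's inequality for each of the at most $\rho T$ values of $n_t(S)$. The second bound holds because $\xi_t(S)$ is subgaussian with variance parameter $v_t(S)$.
\end{proof}

\begin{lemma}\label{lem:anti}
For every set $S$ of local arms, $\PP_t\big(\xi(S)\ge\frac12\sqrt{\epsilon\,v(S)}\big)\ge\epsilon/11$. The same holds if some terms of $\xi(S)$ are negated.
\end{lemma}
\begin{proof}
The sum is symmetric, with second moment $\epsilon v(S)$ and fourth moment at most $3\epsilon v(S)^2$. The Paley--Zygmund inequality gives the lower bound $3\epsilon/32$.
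\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_T\in[0,M]$ be adapted, and let $y>0$. Each of the following holds with probability at least $1-e^{-y}$:
\[
\sum_tX_t\le2\sum_t\EE_tX_t+My,\qquad\sum_t\EE_tX_t\le2\sum_tX_t+2My.
\]
\end{lemma}
\begin{proof}
By convexity, $\EE_te^{X_t/M}\le e^{2\EE_tX_t/M}$ and $\EE_te^{-X_t/M}\le e^{-\EE_tX_t/(2M)}$. Apply Markov's inequality to the corresponding supermartingales.
\end{proof}

\end{document}
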